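# A short convergence proof for the hybrid proximal extragradient method with degenerate preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alves, Lorenz and Naldi proved that the hybrid proximal extragradient (HPE) method converges weakly even when its preconditioner is only positive semidefinite. We give a short, self-contained proof. The known argument bounds the iterates in the full space, uses maximality to identify their weak cluster points as zeros, and uses admissibility to show that these coincide. We replace these three steps by a single monotonicity inequality, from which weak convergence is read off directly. The same proof covers the reduced method. It does not use maximality, and it needs only continuity along rays in place of Lipschitz continuity.

## 1 Introduction

This note is concerned with the problem

$$0\in\mathcal Au, \tag{1}$$

where $\mathcal A:\mathcal H\to2^{\mathcal H}$ is a monotone operator on a real Hilbert space. Many splitting methods are proximal point iterations for such a problem, with a positive semidefinite preconditioner $\mathcal M$ that has a large kernel [2]. Alves, Lorenz and Naldi [1] combined this description with the relative-error criterion of Solodov and Svaiter [3]. Our aim is a simpler proof of their convergence theorem.

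**The degenerate preconditioned HPE method.** Given $u^0\in\mathcal H$, $\sigma\in[0,1)$ and stepsizes $\lambda_k>0$, the method produces sequences with

$$\begin{aligned}
\mathcal Mv^{k+1}&\in\mathcal A\tilde u^{k+1},\\
\|\lambda_{k+1}v^{k+1}+\tilde u^{k+1}-u^k\|_{\mathcal M}&\le\sigma\|\tilde u^{k+1}-u^k\|_{\mathcal M},\\
u^{k+1}&=u^k-\lambda_{k+1}v^{k+1}.
\end{aligned} \tag{2}$$

The main result [1, Theorem 2.6] assumes that $\mathcal A$ is maximal monotone with a zero, that $\mathcal M$ is admissible with an onto decomposition $\mathcal M=\mathcal C\mathcal C^*$, that $(\mathcal M+\mathcal A)^{-1}$ is Lipschitz continuous, and that $\inf_k\lambda_k>0$. It concludes that $\{\tilde u^k\}$ converges weakly to a zero of $\mathcal A$.

**The reduced method.** Throughout we write $y^k=\mathcal C^*\tilde u^k$. In the variables $w^k=\mathcal C^*u^k$ and $z^k=\mathcal C^*v^k$, the relations (2) become

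$$\begin{aligned}
\mathcal Cz^{k+1}&\in\mathcal A\tilde u^{k+1},\\
\|w^{k+1}-y^{k+1}\|&\le\sigma\|w^k-y^{k+1}\|,\\
w^{k+1}&=w^k-\lambda_{k+1}z^{k+1}.
\end{aligned} \tag{3}$$

This is the reduced method, for which a second convergence proof is given in [1, Theorem 2.7].

The difficulty in both theorems is that the error criterion says nothing about the component of $\tilde u^k$ in $\ker\mathcal M$. We recover this component by comparing $\tilde u^k$ with the point $(\mathcal M+\mathcal A)^{-1}(\mathcal Cw+h)$. Here $w$ is a weak limit of the reduced iterates, and $h$ is a small perturbation that may lie outside the range of $\mathcal C$.

### 1.1 Related work

For the Douglas-Rachford method, weak convergence of the solution estimates was established by Svaiter [4], and shorter proofs followed in [5, 6, 7]. Bredies, Chenchene, Lorenz and Naldi [2] treated general degenerate preconditioners with exact steps, and the proof in [1] follows theirs. Convergence rates for HPE schemes with semidefinite metrics were studied earlier, for instance in [8].

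For exact steps, the reduced or projected iterates are analyzed first in the works of Valkonen [9], Xue and Zhang [10] and Alcantara [11]. In particular, it is known that this stage does not require $\mathcal A$ to be maximal; see [2, Theorem 2.14] and [10]. The general arguments for the full sequence in [1, 2, 11] rest on boundedness in $\mathcal H$, weak-strong closedness, and uniqueness of the zero lying over the reduced limit. The results of [10, 11] allow weaker notions of monotonicity and are not contained in ours.

Our ingredients are classical. Proposition 2.2 is the estimate of Solodov and Svaiter [3], in the setting of [1, Proposition 2.3]. The comparison of two cluster points is Opial's argument [12]. Perturbing by $te$, dividing by $t$ and letting $t\downarrow0$ is the device of Minty [13] and Browder [14]. In finite dimensions, Li, Rockafellar and Sun [15, Theorem 3.6] also test monotonicity against values outside the range of the preconditioner, in order to bound the kernel components. What we have not found in the literature is the use of the Minty-Browder device to obtain the weak limit of these components directly, as in Lemma 2.3 ii).

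### 1.2 Contribution

We keep the Fejér estimate and one use of Opial's argument, both of which appear already in the standard proof for $\mathcal M=I$. Everything else follows from the single inequality (5).

- We prove [1, Theorem 2.6] without bounding $\{\tilde u^k\}$ and without considering its cluster points. Weak-strong closedness of maximal monotone graphs and the Opial lemma for seminorms are not needed.
- We obtain [1, Theorem 2.7] from the same proof. This removes a second Opial argument and the appeal to maximality of the parallel composition [2, Theorem 2.13].
- We use fewer hypotheses: $\mathcal A$ is monotone, $(\mathcal M+\mathcal A)^{-1}$ is hemicontinuous, and the decomposition of $\mathcal M$ is arbitrary.

### 1.3 Notation

The spaces $\mathcal H$ and $\mathcal D$ are real Hilbert spaces, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. The operator $\mathcal A$ is *monotone* if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in\mathcal Ax$ and $a'\in\mathcal Ax'$. We fix a bounded linear map $\mathcal C:\mathcal D\to\mathcal H$ and put

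$$\mathcal M=\mathcal C\mathcal C^*,\qquad\|u\|_{\mathcal M}=\|\mathcal C^*u\|,\qquad\mathcal R=(\mathcal M+\mathcal A)^{-1}.$$

Thus $x\in\mathcal Ra$ means $a-\mathcal Mx\in\mathcal Ax$. Every bounded, self-adjoint, positive semidefinite $\mathcal M$ has this form, for example with $\mathcal C=\mathcal M^{1/2}$.

Following [1, 2], the decomposition is called *onto* if $\mathcal C^*$ is surjective, and $\mathcal M$ is called *admissible* if $\mathcal R\mathcal Mu$ is a single point for every $u$. The *parallel composition* is $\mathcal C^*\triangleright\mathcal A=(\mathcal C^*\mathcal A^{-1}\mathcal C)^{-1}$.

We use two facts about Hilbert spaces. A bounded sequence with at most one weak sequential cluster point converges weakly. If $a^k\to a$ and $b^k\rightharpoonup b$, then $\langle a^k,b^k\rangle\to\langle a,b\rangle$.

## 2 Convergence of the HPE method with degenerate preconditioning

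This section contains the whole proof. We begin with the regularity that we ask of $\mathcal R$.

**Definition 2.1.** We call $\mathcal R$ *hemicontinuous* if it is a single-valued map on all of $\mathcal H$ and $\mathcal R(a+te)\rightharpoonup\mathcal Ra$ as $t\downarrow0$, for all $a,e\in\mathcal H$.

Every Lipschitz continuous map on $\mathcal H$ has this property.

**Proposition 2.2 (Fundamental estimate).** *Let $\mathcal A$ be monotone with a zero, and let (3) hold with $\inf_k\lambda_k>0$. Then $\|w^k-\mathcal C^*u\|$ converges for every zero $u$ of $\mathcal A$. Moreover, $w^k-y^k\to0$ and $z^k\to0$.*

*Proof.* Let $0\in\mathcal Au$. We expand both squares around $y^{k+1}$, and then use the error criterion and monotonicity:

$$\begin{aligned}
&\|w^k-\mathcal C^*u\|^2-\|w^{k+1}-\mathcal C^*u\|^2\\
&\qquad=\|w^k-y^{k+1}\|^2-\|w^{k+1}-y^{k+1}\|^2+2\lambda_{k+1}\langle\mathcal Cz^{k+1},\tilde u^{k+1}-u\rangle\\
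&\qquad\ge(1-\sigma^2)\|w^k-y^{k+1}\|^2.
\end{aligned} \tag{4}$$

Hence $\|w^k-\mathcal C^*u\|$ decreases to a limit, and $w^k-y^{k+1}\to0$. By the error criterion, $w^{k+1}-y^{k+1}\to0$ as well. The difference of these two null sequences is $\lambda_{k+1}z^{k+1}$, so $z^k\to0$. ∎

The next lemma is the key step. It does not involve the iteration.

**Lemma 2.3 (Lifting of weak limits).** *Let $\mathcal A$ be monotone, and suppose that $\mathcal Cz^k\in\mathcal A\tilde u^k$, $z^k\to0$ and $\mathcal C^*\tilde u^k\rightharpoonup w$.*

i) *Every $u\in\mathcal R\mathcal Cw$ satisfies $\mathcal C^*u=w$ and $0\in\mathcal Au$.*

ii) *If $\mathcal R$ is hemicontinuous, then $\tilde u^k\rightharpoonup\mathcal R\mathcal Cw$.*

*Proof.* Let $h\in\mathcal H$ and $x\in\mathcal R(\mathcal Cw+h)$, that is, $h+\mathcal C(w-\mathcal C^*x)\in\mathcal Ax$. Monotonicity, applied to this inclusion and to $\mathcal Cz^k\in\mathcal A\tilde u^k$, gives

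$$\langle h,\tilde u^k-x\rangle\le\big\langle z^k-(w-\mathcal C^*x),\ \mathcal C^*\tilde u^k-\mathcal C^*x\big\rangle\ \longrightarrow\ -\|w-\mathcal C^*x\|^2. \tag{5}$$

For i), take $h=0$ and $x=u$. Then (5) forces $\mathcal C^*u=w$, and the inclusion for $x$ reads $0\in\mathcal Au$.

For ii), take $h=te$ with $e\in\mathcal H$ and $t>0$. Dividing (5) by $t$ gives

$$\limsup_{k\to\infty}\,\langle e,\tilde u^k\rangle\le\langle e,\mathcal R(\mathcal Cw+te)\rangle.$$

Letting $t\downarrow0$, we obtain $\limsup_k\langle e,\tilde u^k-\mathcal R\mathcal Cw\rangle\le0$. The same holds for $-e$, which proves the claim. ∎

We can now prove the main theorem.

**Theorem 2.4 (Weak convergence of the iterates).** *Let $\mathcal A$ be monotone with a zero, and let $(\mathcal M+\mathcal A)^{-1}$ be Lipschitz continuous on $\mathcal H$, or merely hemicontinuous. If (2) holds with $\inf_k\lambda_k>0$, then $\{\tilde u^k\}$ converges weakly to a zero of $\mathcal A$.*

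*Proof.* Pass to the relations (3). By Proposition 2.2, $\{w^k\}$ is bounded, $z^k\to0$ and $w^k-\mathcal C^*\tilde u^k\to0$.

Let $p$ be a weak cluster point of $\{w^k\}$. Since $\mathcal R\mathcal Cp\ne\emptyset$, Lemma 2.3 i), applied along a subsequence, shows that $p=\mathcal C^*u$ for a zero $u$ of $\mathcal A$. Hence $\|w^k-p\|$ converges. If $q$ is also a weak cluster point, it follows that

$$2\langle w^k,p-q\rangle=\|w^k-q\|^2-\|w^k-p\|^2+\|p\|^2-\|q\|^2$$

converges. Taking the limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. Thus $w^k\rightharpoonup w^*$ for some $w^*$, and also $\mathcal C^*\tilde u^k\rightharpoonup w^*$.

By Lemma 2.3, the point $\mathcal R\mathcal Cw^*$ is a zero of $\mathcal A$ and is the weak limit of $\{\tilde u^k\}$. ∎

The reduced method needs no new argument.

**Theorem 2.5 (Weak convergence of the reduced method).** *Let $\mathcal A$ be monotone with a zero, let $\mathcal R\mathcal Cw\neq\emptyset$ for all $w\in\mathcal D$, and let (3) hold with $\inf_k\lambda_k>0$. Then $\{w^k\}$ converges weakly to a zero $w^*$ of $\mathcal C^*\triangleright\mathcal A$, and every $u^*\in\mathcal R\mathcal Cw^*$ is a zero of $\mathcal A$. If $\mathcal R$ is hemicontinuous, then $\tilde u^k\rightharpoonup u^*$.*

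*Proof.* Before its last sentence, the preceding proof uses only (3) and the nonemptiness of the sets $\mathcal R\mathcal Cp$. So $w^k$ and $\mathcal C^*\tilde u^k$ converge weakly to some $w^*$, and Lemma 2.3 gives the claims about $u^*$. It also gives $w^*=\mathcal C^*u^*\in\mathcal C^*\mathcal A^{-1}0$, which means $0\in(\mathcal C^*\triangleright\mathcal A)w^*$. ∎

**Remark 2.6.** Theorem 2.4 contains [1, Theorem 2.6]. The reduced method is set up in [1] for an admissible preconditioner with an onto decomposition. In that case every $w\in\mathcal D$ equals $\mathcal C^*u$ for some $u$, so $\mathcal R\mathcal Cw=\mathcal R\mathcal Mu$ is a single point. Hence Theorem 2.5 contains [1, Theorem 2.7].

As in [1, Section 1] and [16], the Lipschitz hypothesis refers to a map defined on $\mathcal H$. For maximal monotone $\mathcal A$, requiring it only on the domain of $\mathcal R$ is no more general. Indeed, adding an everywhere defined monotone Lipschitz map preserves maximal monotonicity [17, Lemme 2.4], and a maximal monotone operator whose inverse is bounded on bounded sets is surjective [17, Théorème 2.3]. Applied to $\mathcal M+\mathcal A$, these facts show that $\mathcal R$ has full domain.

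## 3 Applications to splitting methods

The inexact splitting methods of [1, Section 3] are instances of (2) or (3) for block operators taken from [2]. Their convergence is deduced there from maximal monotonicity of these operators. For our theorems it suffices to check that $\mathcal A$ is monotone and to invert a triangular system, and we recall these computations. Below, $A_1$ and $A_2$ are maximal monotone, so their resolvents $J$ are everywhere defined and nonexpansive. Each problem is assumed to have a solution.

### 3.1 Chambolle-Pock

For the problem $0\in A_1x+K^*A_2Kx$, with $K$ bounded and linear, take $\tau,\theta>0$ with $\tau\theta\|K\|^2\le1$ and

$$\mathcal A=\begin{bmatrix}A_1&K^*\\-K&A_2^{-1}\end{bmatrix},\qquad\mathcal M=\begin{bmatrix}\tau^{-1}I&-K^*\\-K&\theta^{-1}I\end{bmatrix},\qquad\mathcal C=\mathcal M^{1/2}.$$

The operator $\mathcal A$ is monotone because its diagonal is monotone and the rest is skew. The point $(x,y)=\mathcal R(a,b)$ is given by

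$$x=J_{\tau A_1}(\tau a),\qquad y=J_{\theta A_2^{-1}}\big(\theta(b+2Kx)\big),$$

and depends continuously on $(a,b)$. Hence Theorem 2.4 applies, whether or not $\mathcal M$ has closed range.

### 3.2 Davis-Yin and Douglas-Rachford

For the problem $0\in A_1x+A_2x+Bx$, with $B$ being $1/\beta$-cocoercive, take $\tau>0$, $\alpha=\tau\beta/4$ and

$$\mathcal A=\begin{bmatrix}\alpha I+\tau A_1&I&-I\\-(1+2\alpha)I+\tau B&\alpha I+\tau A_2&I\\I&-I&0\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}I\\-I\\I\end{bmatrix}.$$

Given two points, let $d_1,d_2$ be the differences of their first two components, and let $b$ be the difference of the values of $B$ at their first components. Cocoercivity says that $\langle b,d_1\rangle\ge\|b\|^2/\beta$. After dropping the skew part and the nonnegative terms from $A_1$ and $A_2$, the pairing in the definition of monotonicity is at least

$$\alpha\|d_1-d_2\|^2+\tau\langle b,d_2\rangle\ \ge\ \frac\tau\beta\Big\|b-\frac\beta2(d_1-d_2)\Big\|^2\ \ge\ 0.$$

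Moreover, $\mathcal M+\mathcal A$ is lower triangular with diagonal entries $(1+\alpha)I+\tau A_1$, $(1+\alpha)I+\tau A_2$ and $I$. Its other entries are continuous, so forward substitution shows that $\mathcal R$ is continuous on $\mathcal H$. Hence Theorem 2.5 applies. The Douglas-Rachford method is the case $B=0$, $\alpha=0$, in which monotonicity is immediate.
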